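# Asymptotic Optimality of the Synthetic Control Method without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic control estimator is known to predict as well as the best fixed average of control units when serial dependence is short relative to the sample. We determine when this optimality holds uniformly over stationary panels, with no restriction on the dependence. The answer depends only on the weights given to the pretreatment periods. The estimator is uniformly optimal if and only if these weights are asymptotically a compound geometric distribution. The same condition is necessary and sufficient for the expected pretreatment fit to bound the posttreatment risk. Equal weights violate it: with $J$ controls, their mean squared prediction error can be $J$ times that of difference-in-differences. Exponentially discounted weights satisfy it. For bounded panels they make the pretreatment fit a nearly unbiased estimate of the risk, and with a moderate number of controls they attain the minimax rate at any given horizon. With an intercept, they also turn the ratio of posttreatment to pretreatment error into a valid test, even under unit roots.

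## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie, Diamond and Hainmueller (2010) predicts the untreated outcome of a treated unit by the average of control units that tracked it best before treatment. Its use rests on two beliefs. One is that this average will also predict best after treatment. The other is that the pretreatment fit shows how large the prediction error will be.

When the fit is imperfect, the synthetic control (SC) estimator is generally biased (Ferman and Pinto, 2021). Zhang, Wang and Zhang (2022), henceforth ZWZ, show that it is nevertheless asymptotically optimal: its expected mean squared prediction error (MSPE), divided by that of the best fixed weights, tends to one. They conclude that matching and difference-in-differences (DID) cannot do better, and they give a version that needs no outcome model. Zhang, Gong and Zhang (2026) extend this type of optimality to mixed-frequency data.

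ZWZ weight the pretreatment periods equally and impose mixing conditions, so that the sample eventually contains many nearly independent stretches. Applications often have a few decades of aggregate data, in which a single regional boom or slump can occupy much of the sample. A guarantee for such data should hold uniformly in the strength of the dependence. This paper finds exactly which SC estimators with nonrandom time weights have such a guarantee.

First, we give a necessary and sufficient condition on the time weights (Theorem 1). View them as a probability distribution over the lag between a fitted period and the predicted period. The SC estimator is asymptotically optimal, uniformly over stationary panels with bounded fourth moments, if and only if this distribution is asymptotically *compound geometric*. This is also exactly when the expected pretreatment fit bounds the posttreatment risk, so the two beliefs above are equivalent. Exponential and harmonic weights qualify. Equal weights, rolling windows, and triangular and Gaussian kernels do not. In an explicit example, the standard SC estimator loses to DID by a factor equal to the number of controls.

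Second, we analyze exponential discounting in finite samples (Theorems 2 and 3). Let there be $J$ controls and $T_0$ pretreatment periods, let $h$ be the horizon, and put $n=T_0/h$. For every bounded stationary panel, the posttreatment risk equals the expected pretreatment fit up to $O(J\log n/n)$. For $J\le n^{1/3}$, no estimator has a smaller order of worst-case excess risk.

Finally, we add an intercept and assume only stationary increments (Theorem 4). The probability that the posttreatment MSPE exceeds $c$ times the discounted pretreatment MSPE, plus a negligible floor, is then asymptotically at most $1/c$. This calibrates the ratio statistic of Abadie et al. (2010) without exchangeability, mixing or cointegration. By comparison, the test of Chernozhukov, Wüthrich and Zhu (2021) relies on exchangeability or mixing. Liu and Xu (2026) address stochastic trends in a different way, by filtering the outcomes before matching.

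The closest earlier work is in online learning. Chen (2023) bounds the one-step regret of the standard SCM on average over hypothetical treatment dates. Our example shows that this averaging cannot be dropped, even for stationary data. For linear losses, Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that rules which treat a finite window symmetrically can have nonvanishing regret. The latter paper obtains vanishing regret by averaging over starting dates. Foster and Hart (2018), Jacobsen and Cutkosky (2024) and Wang, Goude and Yao (2026) prove one-step regret bounds for regularized, exponentially discounted least squares. Thus the success of discounting and the failure of flat windows both have precedents. To our knowledge, the characterization of all successful weights is new, as are its equivalence with a reliable pretreatment fit and the ratio test.

Several ideas in the proofs are borrowed. Sufficiency extends the be-the-leader argument (Kalai and Vempala, 2005) in the way that the multipliers of Zames and Falb (1968) extend passivity in control theory. Necessity adapts the resolvent construction of potential theory (Hunt, 1957) and the Hahn–Banach proof of the dense model theorem (Gowers, 2010). The minimax bound uses dormant periods as in Han, Jana and Wu (2021).

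Section 2 sets up the problem and Section 3 states the results. Section 4 works out the example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model framework

Unit $0$ is treated and units $1,\dots,J$, with $J\ge2$, are controls. The pretreatment periods are $\mathcal T_0=\{-T_0+1,\dots,0\}$ and the posttreatment periods are $\mathcal T_1=\{1,\dots,T_1\}$. The observed outcome $y_{i,t}$ equals the untreated outcome $y^N_{i,t}$, except that $y_{0,t}=y^N_{0,t}+\alpha_{0,t}$ for $t\in\mathcal T_1$. Define the vector of *gaps*
$$\mathbf e_t=(y^N_{0,t}-y^N_{1,t},\dots,y^N_{0,t}-y^N_{J,t})^\top .$$
If the entries of $\mathbf w$ sum to one, the estimator $\widehat\alpha_{0,t}(\mathbf w)=y_{0,t}-\sum_jw_jy_{j,t}$ has squared error $\ell_t(\mathbf w)=(\mathbf e_t^\top\mathbf w)^2$.

Let $\mathcal H$ be a compact convex subset of $\{\mathbf w:\sum_jw_j=1\}$ with more than one point, and put $W=\max_{\mathcal H}\|\mathbf w\|$. This covers the simplex and the larger set of ZWZ, which allows negative weights. Take nonrandom *time weights* $v_t\ge0$ with $\sum_{t\in\mathcal T_0}v_t=1$. They may depend on $T_0$ in any way. The pretreatment fit and the posttreatment MSPE are
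$$L_{T_0}(\mathbf w)=\sum_{t\in\mathcal T_0}v_t\,\ell_t(\mathbf w),\qquad L_{T_1}(\mathbf w)=\frac1{T_1}\sum_{t\in\mathcal T_1}\ell_t(\mathbf w).$$
The SC weight $\widehat{\mathbf w}$ is any measurable minimizer of $L_{T_0}$ over $\mathcal H$. This is the SCM with all pretreatment outcomes as predictors and the diagonal matrix $\mathbf V=\mathrm{diag}(v_t)$. We call $v_t=1/T_0$ the *standard* SCM. We do not include covariates.

Every expectation below accounts for the randomness of $\widehat{\mathbf w}$ and for its dependence on the posttreatment outcomes.

## 3 Theoretical results

Limits are taken as $T_0\to\infty$, and $T_1$ may vary with $T_0$.

### 3.1 Time weights that deliver asymptotic optimality

**Condition 1.** The process $\{\mathbf e_t\}_{t\in\mathbb Z}$ is strictly stationary and $\mathbb E\|\mathbf e_t\|^2<\infty$.

Only the gaps are restricted, so a trend shared by all units is arbitrary. The condition allows factor models with stationary factors, long memory, roots arbitrarily close to one, and regimes of any duration. It does not require ergodicity. It is not nested with the conditions of ZWZ, who allow some heterogeneity over time but require mixing.

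The risk of the best fixed weights is $\xi=\min_{\mathcal H}\mathbb E\ell_0(\mathbf w)=\min_{\mathcal H}\mathbb EL_{T_1}(\mathbf w)$. Since $\widehat{\mathbf w}$ minimizes $L_{T_0}$,
$$\mathbb EL_{T_0}(\widehat{\mathbf w})\le\xi. \tag{1}$$

**Condition 2.** $\mathbb E\|\mathbf e_t\|^4\le1$.

This corresponds to the fourth-moment condition of ZWZ, with the bound normalized to one. Let $\mathcal P$ be the set of all laws satisfying Conditions 1 and 2.

For a horizon $h\in\mathcal T_1$, define the *lag distribution* $k_h$ by $k_h(s)=v_{h-s}$ if $h-s\in\mathcal T_0$, and $k_h(s)=0$ otherwise. Write $*$ for convolution. A distribution $u$ on $\mathbb N_0=\{0,1,\dots\}$ is *compound geometric* if
$$u=p\sum_{m\ge0}(1-p)^m g^{*m}$$
for some $p\in(0,1]$ and some distribution $g$ on $\mathbb N_0$. To draw from $u$, start at the predicted period and take independent backward steps with law $g$, stopping with probability $p$ before each step. Let $\mathcal G$ be the set of these distributions. For a summable sequence $c$ and a distribution $k$, define
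$$\mathcal Fc(\omega)=\sum_sc(s)e^{\mathrm i\omega s},\qquad \|c\|_*=\sup_\omega|\mathcal Fc(\omega)|,\qquad \Delta(k)=\inf_{u\in\mathcal G}\|k-u\|_* .$$
Note that $\|c\|_*\le\|c\|_1$.

**Theorem 1.** *Fix $J$ and $\mathcal H$. For any sequence of time weights, the following are equivalent.*

*(a) For every $\eta>0$,*
$$\limsup\ \max_{h\in\mathcal T_1}\ \sup_{P\in\mathcal P:\ \xi\ge\eta}\ \frac{\mathbb E\ell_h(\widehat{\mathbf w})}{\xi}\le1 .$$

*(b)*
$$\limsup\ \max_{h\in\mathcal T_1}\ \sup_{P\in\mathcal P}\ \big\{\mathbb E\ell_h(\widehat{\mathbf w})-\mathbb EL_{T_0}(\widehat{\mathbf w})\big\}\le0 .$$

*(c) $\max_{h\in\mathcal T_1}\Delta(k_h)\to0$.*

*If $\max_{h\in\mathcal T_1}\|k_h-k_1\|_*\to0$, they are also equivalent to (a) with $L_{T_1}$ in place of $\ell_h$. Moreover, for every $T_0$, $h$ and $P\in\mathcal P$,*
$$\mathbb E\ell_h(\widehat{\mathbf w})\le\mathbb EL_{T_0}(\widehat{\mathbf w})+W^2\big[\{32J\Delta(k_h)\}^{1/3}+\Delta(k_h)\big]. \tag{2}$$

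Statement (a) is the expected-MSPE optimality of ZWZ under imperfect fit, required at each horizon and uniformly over panels. It is an inequality because, with persistent data, estimated weights can beat all fixed weights. Statement (b) says that the pretreatment fit does not understate the risk on average. Statement (c) involves neither the data, nor $J$, nor $\mathcal H$.

The reason for sufficiency is as follows. With compound geometric weights, today's objective is a mixture of today's loss and earlier objectives. Today's minimizer cannot beat the earlier minimizers on their own objectives, and by stationarity all these minima have the same mean. Hence today's expected loss is at most the expected minimum. The converse says that, asymptotically, no other weights work.

The converse does not depend on nonergodic examples. It remains true if $\mathcal P$ is replaced by its bounded members with a finite range of dependence. Indeed, the proof uses only bounded panels. Joining independent stretches of length $N$ from such a panel, with a uniformly random origin, preserves $\xi$ and changes the law of the sample by at most $(T_0+T_1)/N$ in total variation.

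**Corollary 1.**

*(i) Exponential weights $v_t\propto\gamma^{|t|}$ satisfy (c) if $T_1(1-\gamma)\to0$ and $T_0(1-\gamma)\to\infty$.*

*(ii) Harmonic weights $v_t\propto1/(1+|t|)$ satisfy (c) if $T_1$ is fixed.*

*(iii) Suppose that (c) holds, that $S\sim k_1$, and that $S/b$ converges in law to $\mu$ along a subsequence, for some scale $b=b(T_0)>0$. Then $\mu([2x,\infty))\ge\mu((x,\infty))^2$ for all $x>0$.*

By (iii), $\mu$ cannot have Gaussian tails, and it cannot have bounded support unless it is the point mass at zero. This excludes the standard SCM. It also excludes rolling windows and triangular or Gaussian kernels, for every diverging bandwidth. Taking $b=T_0$ shows that any uniformly optimal weights put mass $1-o(1)$ on the last $o(T_0)$ periods. Part (ii) shows that no tuning parameter is needed to achieve this.

### 3.2 Discounted SCM without an intercept

We now take $v_t=(1-\gamma)\gamma^{|t|}/(1-\gamma^{T_0})$ with $\gamma\in(0,1)$, and allow any number of controls.

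**Condition 3.** $|\mathbf e_t^\top\mathbf w|\le B$ for all $\mathbf w\in\mathcal H$.

On the simplex, this says that each gap is bounded by $B$.

**Theorem 2.** *Let Conditions 1 and 3 hold, and put $\rho_h=4Jh(1-\gamma)+3\sqrt J\,\gamma^{T_0/2}$.*

*(i) For every $h\ge1$,*
$$\big|\mathbb E\ell_h(\widehat{\mathbf w})-\mathbb EL_{T_0}(\widehat{\mathbf w})\big|\le B^2\rho_h .$$
*If $n=T_0/h\ge3$ and $\gamma=n^{-2/T_0}$, then $\rho_h\le11J\log n/n$, and therefore*
$$\mathbb E\ell_h(\widehat{\mathbf w})\le\xi+11B^2J\,\frac{\log n}{n}. \tag{3}$$

*(ii) If $\check{\mathbf w}$ minimizes $L_{T_0}$ over a nonrandom compact set $\mathcal H'\subseteq\mathcal H$, then*
$$\mathbb EL_{T_1}(\widehat{\mathbf w})\le\mathbb EL_{T_1}(\check{\mathbf w})+2B^2\rho_{T_1}.$$

Part (i) is two-sided, so the discounted pretreatment fit is a nearly unbiased estimate of the risk. For fixed $T_1$ and $B$, (3) gives asymptotic optimality whenever $J\log T_0/(T_0\xi)\to0$. The corresponding condition in ZWZ, under mixing and fourth moments, is $J^2/(\sqrt{T_0}\,\xi)\to0$.

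Under persistence, a comparison with fixed weights does not settle comparisons with other estimators. Part (ii) makes these directly. It covers the best single match, the best average of a given number of controls, and the SCM on a restricted donor pool, each fitted with the same time weights.

Theorem 2 also yields a multi-step counterpart of Chen's (2023) bound. Take any fixed $\mathbf e_1,\dots,\mathbf e_N$ obeying Condition 3, append $2N$ zeros, and repeat periodically with a uniformly random origin. Let $\widehat{\mathbf w}_{t-h}$ be fitted on the data up to $t-h$. Then (3), with $T_0=N\ge3h$, reads
$$\sum_{t=1}^N\ell_t(\widehat{\mathbf w}_{t-h})\le\min_{\mathcal H}\sum_{t=1}^N\ell_t(\mathbf w)+33B^2Jh\log(N/h).$$

We next show that the rate in (3) cannot be improved.

**Theorem 3.** *Let $\mathcal H$ be the simplex, $h\in\mathcal T_1$ and $n=T_0/h\ge3$. Let $\widehat y$ be any function of the pretreatment outcomes of all units and the posttreatment outcomes of the controls. There is a panel satisfying Conditions 1 and 3 for which*
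$$\mathbb E(y^N_{0,h}-\widehat y)^2\ge\xi+\frac{B^2J}{50\,n}\log\Big(1+\frac{n}{120J^2}\Big).$$

For $J\le n^{1/3}$, the minimax excess risk at horizon $h$ is therefore of exact order $B^2J\log n/n$, and the discounted SCM attains it. With independent periods the order is $B^2J/T_0$ (Lecué, 2013). Arbitrary dependence thus costs a factor $h\log(T_0/h)$. The bound also shows that no estimator is uniformly optimal at horizons proportional to $T_0$.

### 3.3 Discounted SCM with an intercept

Following Doudchenko and Imbens (2016) and Ferman and Pinto (2021), we add an intercept $d\in\mathbb R$. Write $\boldsymbol\theta=(\mathbf w^\top,d)^\top$ and $\ell_t(\boldsymbol\theta)=(\mathbf e_t^\top\mathbf w-d)^2$. Let $\widehat{\boldsymbol\theta}$ minimize the discounted $L_{T_0}$ over $\mathcal H\times\mathbb R$. Here $J$ and $\mathcal H$ may vary with $T_0$. Fix any $C>0$ and put $\tau=T_0^{-C}$.

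**Condition 4.** The increments $\{\mathbf e_t-\mathbf e_{t-1}\}_{t\in\mathbb Z}$ are strictly stationary, and $W^2\,\mathbb E\|\mathbf e_t-\mathbf e_{t-1}\|^2\le T_0^C$.

This allows unit-specific linear trends and unit roots, with any number of cointegrating relations, including none.

**Condition 5.** $JT_1(1-\gamma)\to0$ and $T_0(1-\gamma)/\log T_0\to\infty$.

Such a $\gamma$ exists whenever $JT_1\log T_0=o(T_0)$.

**Theorem 4.** *Let Condition 5 hold.*

*(i) For every $c\ge1$, with the supremum taken over all laws satisfying Condition 4,*
$$\limsup\ \sup_P\ \Pr\Big\{L_{T_1}(\widehat{\boldsymbol\theta})\ge c\,\big(L_{T_0}(\widehat{\boldsymbol\theta})+\tau\big)\Big\}\le\frac1c .$$

*(ii) Along any sequence of such laws for which $\mathbb EL_{T_0}(\widehat{\boldsymbol\theta})\ge\tau$ and $L_{T_1}(\widehat{\boldsymbol\theta})/\mathbb EL_{T_1}(\widehat{\boldsymbol\theta})$ is uniformly integrable,*
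$$\frac{\mathbb EL_{T_1}(\widehat{\boldsymbol\theta})}{\mathbb EL_{T_0}(\widehat{\boldsymbol\theta})}\to1\qquad\text{and}\qquad\limsup\frac{\mathbb EL_{T_1}(\widehat{\boldsymbol\theta})}{\mathbb EL_{T_1}(\check{\boldsymbol\theta})}\le1 .$$
*Here $\check{\boldsymbol\theta}$ minimizes $L_{T_0}$ over $\mathcal H'\times\mathbb R$, for any nonrandom compact $\mathcal H'\subseteq\mathcal H$.*

Since $L_{T_1}(\widehat{\boldsymbol\theta})=T_1^{-1}\sum_{t\in\mathcal T_1}(\widehat\alpha_{0,t}-\alpha_{0,t})^2$, part (i) gives a confidence set for the whole path of treatment effects. In particular, reject the hypothesis of no effect when $T_1^{-1}\sum_{t\in\mathcal T_1}\widehat\alpha_{0,t}^2\ge20\{L_{T_0}(\widehat{\boldsymbol\theta})+\tau\}$. This test has asymptotic level at most 5%. As with Chebyshev's inequality, it is conservative for light-tailed errors.

Part (ii) uses uniform integrability, as ZWZ do for their expected-MSPE result. With $\mathcal H'$ equal to the single point of equal unit weights, the competitor is DID with a discounted pretreatment mean. DID anchored at the last pretreatment period is not covered, and it can be much better for random walks. To compete with it at horizon $h$, one can follow Chen (2023) and fit differenced data. The earlier theorems then apply to the stationary series $\mathbf e_t-\mathbf e_{t-h}$, under their respective moment or boundedness conditions.

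## 4 An exact example

Theorem 1 shows that the standard SCM is not uniformly optimal. The following example shows that the loss can be large.

### 4.1 Design

The controls pass through turbulent episodes in turn, with calm spells in between. Let $\boldsymbol\varphi:\mathbb R\to\mathbb R^J$ have period $2J$. For $j=1,\dots,J$, let it equal the $j$th unit vector on $[2j,2j+1)$ and zero on $[2j+1,2j+2)$. Let $U$ be uniform on $[0,2J)$, let the $\sigma_t$ be independent fair signs that are independent of $U$, and set
$$\mathbf e_t=\sigma_t\,\boldsymbol\varphi\big(U+(2J-1)t/T_0\big).$$
The gaps are bounded, stationary, mean zero and serially uncorrelated. Only their volatility is persistent.

### 4.2 Results

**Proposition 1.** *Fix $J$, let $\mathcal H$ contain the simplex, and let $T_1=o(T_0)$. In this design $\xi=1/(2J^2)$. The expected MSPE of DID converges to $\xi$. The expected MSPE of the standard SCM, with or without an intercept, converges to $J\xi$.*

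The standard SCM favors the control that has been calm over the sample, and in this design that is the control now entering turbulence. Its limiting risk equals that of choosing one control at random. By Theorem 2, the discounted SCM has risk at most $\xi+o(1)$ on the same data.

This does not contradict ZWZ, because the episodes here lengthen with $T_0$. It shows that their ranking of the SCM and DID can be reversed when the dependence is on the scale of the sample.

## 5 Conclusion

Without a restriction on serial dependence, the optimality of the SCM and the reliability of its pretreatment fit are the same property. They hold exactly when the time weights are asymptotically compound geometric. Exponential discounting meets this condition, attains the minimax rate, and requires only a different diagonal matrix $\mathbf V$.

The characterization is for a fixed number of controls and a nonrandom diagonal $\mathbf V$. All results treat the treatment date as unrelated to the untreated gaps. We leave open the cases of data-driven or nondiagonal $\mathbf V$ and of endogenous timing.

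# APPENDIX

## A Proof of Theorem 1

Write $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $\|\boldsymbol\beta\|_{\mathbf A}^2=\boldsymbol\beta^\top\mathbf A\boldsymbol\beta$. Let $\delta_0$ be the unit mass at zero. For a stationary scalar process $X$ and a summable $c$, put $(c*X)_t=\sum_sc(s)X_{t-s}$. The spectral representation of $s\mapsto\mathbb EX_0X_s$ gives
$$\mathbb E(c*X)_t^2\le\|c\|_*^2\,\mathbb EX_0^2. \tag{A.1}$$

Our first lemma covers two cases.

- **Case I.** Condition 1 holds, $\mathbf x_t=\mathbf e_t$, $\Theta=\mathcal H$, $J'=J$, $\mathbf D=\mathbf I_J$, and $u\in\mathcal G$ is arbitrary.
- **Case II.** Condition 4 holds, $\mathbf x_t=(\mathbf e_t^\top,-1)^\top$, $\Theta=\mathcal H\times\mathbb R$, $J'=J+1$, $\mathbf D=\mathrm{diag}(\mathbf I_J,0)$, and $u(s)=(1-\gamma)\gamma^s$.

In both cases define
$$\mathbf A_t=\sum_{s\ge0}u(s)\mathbf x_{t-s}\mathbf x_{t-s}^\top,\qquad M_t=\min_{\boldsymbol\theta\in\Theta}\|\boldsymbol\theta\|^2_{\mathbf A_t},\qquad\Lambda_t^2=\lim_{\epsilon\downarrow0}\mathbf x_t^\top(\mathbf A_t+\epsilon\mathbf D)^{-1}\mathbf x_t .$$
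Let $\widetilde{\boldsymbol\theta}_t$ attain $M_t$, chosen by one measurable rule for all $t$, and put $\widetilde r_t=\mathbf x_t^\top\widetilde{\boldsymbol\theta}_t$. By Cauchy–Schwarz,
$$|\mathbf x_t^\top\boldsymbol\beta|\le\Lambda_t\|\boldsymbol\beta\|_{\mathbf A_t}\quad\text{for all }\boldsymbol\beta. \tag{A.2}$$

**Lemma 1.** *In both cases $\mathbb EM_t$ does not depend on $t$, and for every $\tau>0$,*
$$\mathbb E\widetilde r_t^{\,2}\le\mathbb EM_t,\qquad\mathbb E\frac{\widetilde r_t^{\,2}}{M_t+\tau}\le1,\qquad\mathbb E\Lambda_t^2\le J'.$$

*Proof.* Consider the three pairs
$$(F_t,\mathbf S_t)=\big(M_t,\ \widetilde{\boldsymbol\theta}_t\widetilde{\boldsymbol\theta}_t^\top\big),\quad\Big(\log(M_t+\tau),\ \frac{\widetilde{\boldsymbol\theta}_t\widetilde{\boldsymbol\theta}_t^\top}{M_t+\tau}\Big),\quad\big(\log\det(\mathbf A_t+\epsilon\mathbf D),\ (\mathbf A_t+\epsilon\mathbf D)^{-1}\big).$$
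In each pair, $F_t$ is a concave function of $\mathbf A_t$ and $\mathbf S_t$ is a supergradient. Hence $\mathrm{tr}\{\mathbf S_t(\mathbf A_t-\mathbf A_{t-s})\}\le F_t-F_{t-s}$.

Each $F_t$ is integrable, with a mean that does not depend on $t$. In Case I this is immediate. In Case II, put
$$\mathbf C_t=\tfrac12\sum_{s,s'}u(s)u(s')(\mathbf e_{t-s}-\mathbf e_{t-s'})(\mathbf e_{t-s}-\mathbf e_{t-s'})^\top .$$
This matrix process is stationary and integrable. Concentrating out the intercept gives $M_t=\min_{\mathcal H}\|\mathbf w\|^2_{\mathbf C_t}$, and a Schur complement gives $\det(\mathbf A_t+\epsilon\mathbf D)=\det(\mathbf C_t+\epsilon\mathbf I_J)$.

Since $u=p\delta_0+(1-p)g*u$,
$$p(\mathbf x_t\mathbf x_t^\top-\mathbf A_t)=(1-p)\sum_sg(s)(\mathbf A_t-\mathbf A_{t-s}).$$
Multiply by $\mathbf S_t$ and take traces and expectations. This gives $\mathbb E\,\mathbf x_t^\top\mathbf S_t\mathbf x_t\le\mathbb E\,\mathrm{tr}(\mathbf S_t\mathbf A_t)$. For the three pairs, the right side is at most $\mathbb EM_t$, $1$ and $J'$, respectively. In the third case let $\epsilon\downarrow0$ by monotone convergence. ∎

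The second lemma says that a filter which nearly preserves positivity is close to a nonnegative filter.

**Lemma 2.** *Let $q$ be a real summable sequence on $\mathbb N_0$. Suppose that $\mathbb E(q*f)_0^-\le\eta$ for every stationary process $f$ with values in $[0,1]$. Then, for every integer $m\ge1$,*
$$\inf\{\|q-g\|_*:\ g\ge0\text{ summable on }\mathbb N_0\}\le2^{m+1}\eta+2\|q\|_1/\sqrt m .$$

*Proof.* Call the infimum $\varepsilon$ and suppose that $\varepsilon>0$. Work in the space of continuous complex functions on the circle, regarded as a real Banach space. Separate the cone $\{\mathcal Fg:g\ge0\}$ from the open ball of radius $\varepsilon$ around $\mathcal Fq$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ of total variation one such that $\psi(s)=\mathrm{Re}\int e^{\mathrm i\omega s}d\nu(\omega)$ satisfies
$$\psi(s)\ge0\quad(s\ge0),\qquad\sum_sq(s)\psi(s)\le-\varepsilon .$$

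Write $d\nu=e^{\mathrm i\chi(\omega)}d|\nu|$. Draw $\omega$ from $|\nu|$, and independently draw $\phi$ uniformly from $[0,2\pi)$. Given $(\omega,\phi)$, draw independent signs $X_t$, $t\in\mathbb Z$, and $Y$, with means $\cos(\phi-\omega t)$ and $\cos(\phi-\chi(\omega))$. Then $X$ is stationary and $2\,\mathbb EX_{-s}Y=\psi(s)$.

Stack $m$ independent copies of this construction into vectors $\mathbf X_t,\mathbf Y\in\{\pm1\}^m$. The variable $N_s=2\mathbf X_{-s}^\top\mathbf Y/m$ has mean $\psi(s)\ge0$ and variance at most $4/m$. Hence $|\mathbb EN_s^+-\psi(s)|\le2/\sqrt m$.

For each fixed $\mathbf y\in\{\pm1\}^m$, the process $f_t^{\mathbf y}=(\mathbf X_t^\top\mathbf y/m)^+$ is stationary with values in $[0,1]$. Therefore
$$\sum_sq(s)\mathbb EN_s^+=2\sum_{\mathbf y}\mathbb E\big[1\{\mathbf Y=\mathbf y\}(q*f^{\mathbf y})_0\big]\ge-2^{m+1}\eta .$$
Combining these facts gives $-\varepsilon\ge-2^{m+1}\eta-2\|q\|_1/\sqrt m$. ∎

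**Proof of (2), and of (c) ⇒ (b) ⇒ (a).** Fix $u\in\mathcal G$, put $\varepsilon=\|k_h-u\|_*$, and use Case I. The matrix of the quadratic form $L_{T_0}$ is $\widehat{\boldsymbol\Sigma}=\sum_sk_h(s)\mathbf e_{h-s}\mathbf e_{h-s}^\top$. Let $Z$ be the Frobenius norm of $\mathbf A_h-\widehat{\boldsymbol\Sigma}$. Applying (A.1) to each entry gives $\mathbb EZ^2\le\varepsilon^2$. By Lemma 1,
$$\mathbb E\widetilde r_h^{\,2}\le\mathbb EM_h\le\mathbb EL_{T_0}(\widehat{\mathbf w})+W^2\varepsilon. \tag{A.3}$$

Let $\boldsymbol\beta=\widehat{\mathbf w}-\widetilde{\boldsymbol\theta}_h$. The first-order conditions over the convex set $\mathcal H$ give $\widetilde{\boldsymbol\theta}_h^\top\mathbf A_h\boldsymbol\beta\ge0$ and $\widehat{\mathbf w}^\top\widehat{\boldsymbol\Sigma}\boldsymbol\beta\le0$. Thus
$$\|\boldsymbol\beta\|^2_{\mathbf A_h}\le\widehat{\mathbf w}^\top(\mathbf A_h-\widehat{\boldsymbol\Sigma})\boldsymbol\beta\le2W^2Z .$$
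Put $X=|\mathbf e_h^\top\boldsymbol\beta|$ and $Y=2W\|\mathbf e_h\|$, so that $X\le Y$. By (A.2), Cauchy–Schwarz and Lemma 1, $\mathbb EX\le W\sqrt{2J\varepsilon}$. By Hölder's inequality,
$$\mathbb E|\ell_h(\widehat{\mathbf w})-\widetilde r_h^{\,2}|\le\mathbb EXY\le\mathbb EX^{2/3}Y^{4/3}\le(\mathbb EX)^{2/3}(\mathbb EY^4)^{1/3}\le W^2(32J\varepsilon)^{1/3}.$$
Add (A.3) and take the infimum over $u$ to obtain (2). Hence (c) implies (b). By (1), (b) implies (a).

**Proof of (a) ⇒ (c).** For each $T_0$, choose $h\in\mathcal T_1$ to maximize $\Delta(k_h)$, and write $k=k_h$.

*Step 1: a scalar inequality.* Some affine function maps $\mathcal H$ onto $[0,1]$. Because the weights sum to one, it can be written as $\mathbf b^\top\mathbf w$. Let $\boldsymbol\iota$ be the vector of ones and $\kappa=(\sqrt J+\|\mathbf b\|)^{-1}$. For a stationary scalar process with $|a_t|\le1$, set $\mathbf e_t=\kappa(a_t\boldsymbol\iota-\mathbf b)$.

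This panel is in $\mathcal P$, and $\ell_t(\mathbf w)=\kappa^2(a_t-\mathbf b^\top\mathbf w)^2$. With $z=k*a$, we have $\mathbf b^\top\widehat{\mathbf w}=z_h^+$. By stationarity,
$$\mathbb E\ell_h(\widehat{\mathbf w})=\kappa^2\,\mathbb E(a_0-z_0^+)^2,\qquad\xi=\kappa^2\min_{x\in[0,1]}\mathbb E(a_0-x)^2\le\kappa^2\,\mathbb Ea_0^2 . \tag{A.4}$$

If $x$ attains the minimum, then $|z_0^+-x|\le|z_0-x|$, and $\mathbb E(z_0-x)^2\le\mathbb E(a_0-x)^2$ by Jensen's inequality. Hence $\mathbb E\ell_h(\widehat{\mathbf w})\le4\xi$. Use this bound when $\xi<\eta$, use (a) when $\xi\ge\eta$, and let $\eta\downarrow0$. It follows that $\mathbb E\ell_h(\widehat{\mathbf w})\le\xi+o(1)$ uniformly over these panels. By (A.4),
$$\limsup\ \sup_a\ \mathbb E\big\{(z_0^+)^2-2a_0z_0^+\big\}\le0. \tag{A.5}$$
By homogeneity, (A.5) also holds over stationary processes $a$ bounded by any fixed constant.

*Step 2: nonnegative resolvents.* We claim that for each fixed $\lambda\in\{0,\frac12,1,\frac32,\dots\}$ there are sequences $q\ge0$ on $\mathbb N_0$, depending on $T_0$, such that
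$$\sum_sq(s)=\frac1{1+\lambda},\qquad\|q+\lambda\,q*k-k\|_*\to0. \tag{A.6}$$
For $\lambda=0$, take $q=k$. Suppose that (A.6) holds for $\lambda$. Put $\lambda'=\lambda+\frac12$ and
$$q'=\sum_{m\ge0}(-\tfrac12)^mq^{*(m+1)} .$$
Then $\|q'\|_1\le2$ and $\mathcal Fq'=\mathcal Fq/(1+\mathcal Fq/2)$, so $\sum_sq'(s)=1/(1+\lambda')$. Moreover,
$$\mathcal F(q'+\lambda'q'*k-k)=\frac{\mathcal F(q+\lambda q*k-k)}{1+\mathcal Fq/2},$$
and the denominator has modulus at least $\frac12$. Thus $q'$ satisfies (A.6) for $\lambda'$, although it may have negative entries.

Let $f$ be stationary with values in $[0,1]$. Define $\zeta=-q'*f$ and $a=-f-\lambda'\zeta$. Then $a$ is stationary, $|a_t|\le1+2\lambda'$, and
$$z-\zeta=k*a-\zeta=(q'+\lambda'q'*k-k)*f .$$
By (A.1), $z_0-\zeta_0\to0$ in mean square, uniformly in $f$. All these variables are uniformly bounded, so we may replace $z_0$ by $\zeta_0$ in (A.5). On the other hand,
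$$(\zeta_0^+)^2-2a_0\zeta_0^+=(1+2\lambda')(\zeta_0^+)^2+2f_0\zeta_0^+\ge(\zeta_0^+)^2 .$$
Since $\zeta_0^+=(q'*f)_0^-$, we conclude that $\sup_f\mathbb E(q'*f)_0^-\to0$.

Apply Lemma 2, letting first $T_0\to\infty$ and then $m\to\infty$. It gives sequences $q''\ge0$ with $\|q'-q''\|_*\to0$. Evaluating at $\omega=0$ shows that their sums tend to $1/(1+\lambda')$. After multiplication by a factor tending to one, $q''$ satisfies (A.6) for $\lambda'$. This proves the claim.

*Step 3: conclusion.* Fix $\lambda$ and take $q$ from (A.6). Put $p=1/(1+\lambda)$ and $g=q/p$, and let $u\in\mathcal G$ have parameters $(p,g)$. Then
$$\mathcal F(g*u-k)=\frac{\mathcal F(q+\lambda q*k-k)}{1-(1-p)\mathcal Fg},$$
and the denominator has modulus at least $p$. Hence $\|g*u-k\|_*\to0$. Also, $u-g*u=p(\delta_0-g*u)$ has norm at most $2p$. Therefore $\limsup\Delta(k)\le2/(1+\lambda)$. Letting $\lambda\to\infty$ proves (c).

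**The averaged criterion.** Statement (a) implies its version with $L_{T_1}$. Conversely, (A.1) and (A.4) show that, in the panels of Step 1, the risks at horizons $h$ and $1$ differ by at most $4\kappa^2\|k_h-k_1\|_*$. If this tends to zero uniformly in $h$, the version with $L_{T_1}$ also yields (A.5), and hence (c). ∎

## B Proof of Corollary 1

(i) The distribution $u(s)=(1-\gamma)\gamma^s$ is in $\mathcal G$, and $k_h$ is $u$ conditioned on $h\le s<h+T_0$. Hence $\|k_h-u\|_1\le2h(1-\gamma)+2\gamma^{T_0}$.

(ii) We use Kaluza's (1928) theorem: if $c_0=1$, $c_s>0$ and $c_s^2\le c_{s-1}c_{s+1}$ for $s\ge1$, then $1/\sum_sc_sx^s=1-\sum_{s\ge1}f_sx^s$ with all $f_s\ge0$. If $c$ is also summable, its normalization is therefore in $\mathcal G$, with $p=1/\sum_sc_s$ and $g=f/(1-p)$.

Take $c_s=(1-1/T_0)^s/(1+s)$. For fixed $h$, its $\ell^1$ distance from the sequence $1\{h\le s<h+T_0\}/(1+s-h)$ is $O(1)$. Both sequences have total mass $\log T_0+O(1)$. Hence $\Delta(k_h)=O(1/\log T_0)$.

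(iii) Choose $u\in\mathcal G$ with $\|k_1-u\|_*\to0$, and let $S'\sim u$. The characteristic functions of $S/b$ and $S'/b$ differ uniformly by $o(1)$, so $S'/b$ also converges to $\mu$. When the walk that defines $S'$ first exceeds $xb$, its remaining displacement is an independent copy of $S'$. Thus $\Pr(S'>2xb)\ge\Pr(S'>xb)^2$. The portmanteau theorem gives the claim. ∎

## C Proof of Theorem 2

Take $u(s)=(1-\gamma)\gamma^s$. The next two lemmas hold in both cases of Appendix A, with $\widehat{\boldsymbol\theta}=\widehat{\mathbf w}$ in Case I. Put
$$\widehat r_t=\mathbf x_t^\top\widehat{\boldsymbol\theta},\qquad\Omega^2=(1-\gamma)\sum_{s\ge T_0}\gamma^s\,\widehat r_{-s}^{\,2}.$$

**Lemma 3.** *For $h\ge1$,*
$$|\widehat r_h-\widetilde r_h|\le\Lambda_h\Big\{(1-\gamma)\sum_{t=1}^h\Lambda_t|\widehat r_t|+\Omega\Big\}.$$
*The same holds with $\widetilde{\boldsymbol\theta}_0$ in place of $\widehat{\boldsymbol\theta}$ and with $\Omega=0$.*

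*Proof.* Let $\widehat{\boldsymbol\Sigma}=\sum_{t\in\mathcal T_0}v_t\mathbf x_t\mathbf x_t^\top$ and $\mathbf O=\gamma^{h+T_0}\mathbf A_{-T_0}$. Then
$$\mathbf A_h=(1-\gamma)\sum_{t=1}^h\gamma^{h-t}\mathbf x_t\mathbf x_t^\top+\gamma^h(1-\gamma^{T_0})\widehat{\boldsymbol\Sigma}+\mathbf O. \tag{C.1}$$
For $\boldsymbol\beta=\widehat{\boldsymbol\theta}-\widetilde{\boldsymbol\theta}_h$, the first-order conditions $\widetilde{\boldsymbol\theta}_h^\top\mathbf A_h\boldsymbol\beta\ge0$ and $\widehat{\boldsymbol\theta}^\top\widehat{\boldsymbol\Sigma}\boldsymbol\beta\le0$ give
$$\|\boldsymbol\beta\|_{\mathbf A_h}^2\le(1-\gamma)\sum_{t=1}^h\gamma^{h-t}\,\widehat r_t\,\mathbf x_t^\top\boldsymbol\beta+\widehat{\boldsymbol\theta}^\top\mathbf O\boldsymbol\beta .$$
Since $\gamma^{h-t}\mathbf A_t\preceq\mathbf A_h$, (A.2) gives $\gamma^{h-t}|\mathbf x_t^\top\boldsymbol\beta|\le\Lambda_t\|\boldsymbol\beta\|_{\mathbf A_h}$. Since $\mathbf O\preceq\mathbf A_h$ and $\|\widehat{\boldsymbol\theta}\|_{\mathbf O}\le\Omega$, the last term is at most $\Omega\|\boldsymbol\beta\|_{\mathbf A_h}$. Hence $\|\boldsymbol\beta\|_{\mathbf A_h}$ is at most the expression in braces. Now apply (A.2) at $t=h$.

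For $\widetilde{\boldsymbol\theta}_0$, argue in the same way with the last two terms of (C.1) combined into $\gamma^h\mathbf A_0$. ∎

**Lemma 4.** *If $\check{\boldsymbol\theta}$ minimizes $L_{T_0}$ over $\mathcal H'$ in Case I, or over $\mathcal H'\times\mathbb R$ in Case II, then*
$$\mathbb EL_{T_1}(\check{\boldsymbol\theta})\ge\gamma^{T_1}(1-\gamma^{T_0})\,\mathbb EL_{T_0}(\widehat{\boldsymbol\theta}).$$

*Proof.* Let $L'$ be $L_{T_0}$ with every date moved forward by $T_1$. Comparing the coefficients of each $\ell_t$ gives
$$(1-\gamma^{T_0})L'\le\gamma^{T_1}(1-\gamma^{T_0})L_{T_0}+(1-\gamma)T_1L_{T_1}.$$
The minima of $L'$ and $L_{T_0}$ over the restricted set have the same law. In Case II this holds because they depend only on increments. Evaluating at $\check{\boldsymbol\theta}$ and taking expectations,
$$(1-\gamma^{T_0})(1-\gamma^{T_1})\,\mathbb EL_{T_0}(\check{\boldsymbol\theta})\le(1-\gamma)T_1\,\mathbb EL_{T_1}(\check{\boldsymbol\theta}).$$
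Now use $1-\gamma^{T_1}\ge T_1(1-\gamma)\gamma^{T_1}$ and $L_{T_0}(\check{\boldsymbol\theta})\ge L_{T_0}(\widehat{\boldsymbol\theta})$. ∎

We now prove the theorem, in Case I. Condition 3 gives $|\widehat r_t|\le B$, $|\widetilde r_t|\le B$ and $\Omega\le B\gamma^{T_0/2}$. Lemma 1 gives $\mathbb E\Lambda_h\Lambda_t\le J$ and $\mathbb E\Lambda_h\le\sqrt J$. By Lemma 3,
$$\mathbb E|\ell_h(\widehat{\mathbf w})-\widetilde r_h^{\,2}|\le2B^2\big\{Jh(1-\gamma)+\sqrt J\gamma^{T_0/2}\big\}. \tag{C.2}$$

Next, $M_1\le\gamma M_0+(1-\gamma)\ell_1(\widetilde{\boldsymbol\theta}_0)$, so $\mathbb E\ell_1(\widetilde{\boldsymbol\theta}_0)\ge\mathbb EM_0$. The second statement of Lemma 3 with $h=1$, together with stationarity and Lemma 1, then gives
$$\mathbb EM_0-2B^2J(1-\gamma)\le\mathbb E\widetilde r_h^{\,2}\le\mathbb EM_0. \tag{C.3}$$

Finally, $\mathbf A_0=(1-\gamma^{T_0})\widehat{\boldsymbol\Sigma}+\gamma^{T_0}\mathbf A_{-T_0}$ implies $|M_0-L_{T_0}(\widehat{\mathbf w})|\le B^2\gamma^{T_0}$. Combining this with (C.2) and (C.3) proves the first claim of (i).

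For $\gamma=n^{-2/T_0}$, we have $h(1-\gamma)\le2\log n/n$ and $\gamma^{T_0/2}=1/n$. Thus $\rho_h\le11J\log n/n$, and (1) gives (3).

For (ii), averaging (i) over $h$ gives $\mathbb EL_{T_1}(\widehat{\mathbf w})\le\mathbb EL_{T_0}(\widehat{\mathbf w})+B^2\rho_{T_1}$. Lemma 4 gives
$$\mathbb EL_{T_0}(\widehat{\mathbf w})\le\mathbb EL_{T_1}(\check{\mathbf w})+B^2\{T_1(1-\gamma)+\gamma^{T_0}\},$$
and the last term is at most $B^2\rho_{T_1}$. ∎

## D Proof of Theorem 3

By scaling, take $B=2$. Put $m=J-1$ and $N=\lceil n\rceil+1$, and let $\boldsymbol\vartheta\in[0,1/(2m)]^m$. Consider pairs $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $\{\pm1\}^m$ and $Y\in\{\pm1\}$ has conditional mean $\boldsymbol\vartheta^\top\mathbf X$.

Divide time into blocks of $h$ periods. Spells of $N$ active blocks alternate with spells of $N$ dormant blocks. In a dormant block all outcomes are zero. Each active block receives an independent pair $(\mathbf X,Y)$. Throughout that block, the treated unit's untreated outcome is $Y$, the first $m$ controls equal $\mathbf X$, and the last control is zero. Shift the origin uniformly over the $2Nh$ periods of a cycle.

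This panel satisfies Conditions 1 and 3. The weight $\mathbf w^*=(\boldsymbol\vartheta^\top,1-\sum_j\vartheta_j)^\top$ lies in the simplex, so $\xi\le\mathbb E\ell_h(\mathbf w^*)$.

Condition on the shift. If period $h$ is dormant, $\mathbf w^*$ has zero loss, so the excess risk of $\widehat y$ over $\mathbf w^*$ is nonnegative. For each $i=1,\dots,N$, period $h$ lies in the $i$th block of an active spell with probability $1/(2N)$. That block begins after period $0$, so its $Y$ is not used by $\widehat y$. Because $(N-1)h\ge T_0$, the pretreatment sample does not reach the previous active spell. Thus $\widehat y$ is a function of three things:

- the set $\mathcal D$ of the $i-1$ earlier pairs in the spell;
- the current $\mathbf X$;
- later control outcomes, whose law does not depend on $\boldsymbol\vartheta$.

The conditional excess risk equals $\mathbb E(\widehat y-\boldsymbol\vartheta^\top\mathbf X)^2$. The coordinates of $\mathbf X$ are orthonormal and independent of $\mathcal D$. By Bessel's inequality, this excess risk is at least $\mathbb E\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2$, where $\widehat{\boldsymbol\vartheta}=\mathbb E(\widehat y\,\mathbf X\mid\mathcal D)$ is a statistic based on $\mathcal D$.

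Give the coordinates of $\boldsymbol\vartheta$ independent squared-cosine priors on $[0,1/(2m)]$. Each has Fisher information $16\pi^2m^2$. One pair has Fisher information $\mathbb E\{1-(\boldsymbol\vartheta^\top\mathbf X)^2\}^{-1}\le4/3$ for each coordinate.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter from below by the reciprocal of the sum of the mean sample information and the prior information. Apply it to each coordinate, conditionally on the others. The Bayes excess risk is then at least
$$\frac1{2N}\sum_{i=1}^N\frac{m}{\frac43(i-1)+16\pi^2m^2}\ge\frac{3m}{8N}\log\Big(1+\frac N{12\pi^2m^2}\Big).$$
Some $\boldsymbol\vartheta$ has at least this excess risk. Restore the factor $B^2/4$, and use $J/2\le m\le J$, $n\le N\le2n$, $12\pi^2<120$ and $3/128>1/50$. ∎

## E Proof of Theorem 4

We use Case II and write $L_0=L_{T_0}(\widehat{\boldsymbol\theta})$ and $L_1=L_{T_1}(\widehat{\boldsymbol\theta})$. All bounds are uniform over laws satisfying Condition 4.

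The intercept is $\widehat d=\widehat{\mathbf w}^\top\sum_tv_t\mathbf e_t$. Minkowski's inequality therefore gives $\mathbb E\widehat r_{-s}^{\,2}\le s^2T_0^C$ for $s\ge T_0$. Hence $\mathbb E\Omega^2=O(T_0^{C+2}\gamma^{T_0})$. By Condition 5, this vanishes faster than any power of $T_0$, and $J\le T_0$ for large $T_0$.

Define
$$\bar\Lambda^2=\frac1{T_1}\sum_{h\in\mathcal T_1}\Lambda_h^2,\qquad\widetilde L=\frac1{T_1}\sum_{h\in\mathcal T_1}\widetilde r_h^{\,2},\qquad Q=\frac1{T_1}\sum_{h\in\mathcal T_1}\frac{\widetilde r_h^{\,2}}{M_h+\tau}.$$
Lemma 1 gives $\mathbb E\bar\Lambda^2\le J+1$, $\mathbb E\widetilde L\le\mathbb EM_0$ and $\mathbb EQ\le1$. Lemma 3, with Cauchy–Schwarz and the triangle inequality, gives
$$\sqrt{L_1}\le\sqrt{\widetilde L}+T_1(1-\gamma)\bar\Lambda^2\sqrt{L_1}+\bar\Lambda\Omega .$$
By Markov's inequality, there is a nonrandom sequence $\varepsilon\to0$ such that $T_1(1-\gamma)\le\varepsilon$ and the event
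$$G=\{T_1(1-\gamma)\bar\Lambda^2\le\varepsilon,\ \ \bar\Lambda\Omega\le\varepsilon\sqrt\tau,\ \ \Omega^2\le\varepsilon\tau\}$$
has probability at least $1-\varepsilon$. On $G$,
$$(1-\varepsilon)\sqrt{L_1}\le\sqrt{\widetilde L}+\varepsilon\sqrt\tau. \tag{E.1}$$

(i) Put $R=L_1/(L_0+\tau)$. Evaluating (C.1) at $\widehat{\boldsymbol\theta}$ gives $M_h\le L_0+\varepsilon L_1+\Omega^2$ for every $h\in\mathcal T_1$. On $G$, therefore,
$$\widetilde L\le Q\,(L_0+\tau)(1+\varepsilon+\varepsilon R).$$
If also $R\ge c\ge1$, then (E.1) yields $(1-2\varepsilon)^2R\le Q(1+\varepsilon+\varepsilon R)$, and so
$$Q\ge\frac{(1-2\varepsilon)^2}{(1+\varepsilon)/c+\varepsilon}.$$
The right side tends to $c$. Since $\mathbb EQ\le1$, Markov's inequality proves (i).

(ii) Since $M_0\le L_0+\Omega^2$, we have $\mathbb E\widetilde L\le\mathbb EL_0+o(\tau)$. With $\mathbb EL_0\ge\tau$, (E.1) and Minkowski's inequality give $\mathbb E(L_11_G)\le\{1+o(1)\}\mathbb EL_0$. Uniform integrability gives $\mathbb E(L_11_{G^c})=o(\mathbb EL_1)$. Hence $\mathbb EL_1\le\{1+o(1)\}\mathbb EL_0$.

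Lemma 4 and Condition 5 give $\mathbb EL_{T_1}(\check{\boldsymbol\theta})\ge\{1-o(1)\}\mathbb EL_0$ for every $\mathcal H'$, including $\mathcal H'=\mathcal H$. Both claims follow. ∎

## F Proof of Proposition 1

We have $\mathbb E\ell_t(\mathbf w)=\|\mathbf w\|^2/(2J)$. Equal unit weights minimize this, so $\xi=1/(2J^2)$. The pretreatment mean $\bar{\mathbf e}$ satisfies $\mathbb E\|\bar{\mathbf e}\|^2\le1/T_0$. DID uses equal unit weights and the intercept $\boldsymbol\iota^\top\bar{\mathbf e}/J$, so its expected MSPE tends to $\xi$.

For the standard SCM, condition on $U\equiv2j+s\pmod{2J}$ with $0<s<1$. The interval $[U-2J+1,U]$ contains one whole episode of each control $i\ne j$, and a fraction $s$ of the episode of control $j$. Convergence of Riemann sums gives, uniformly on $\mathcal H$,
$$L_{T_0}(\mathbf w)\to\frac{s\,w_j^2+\sum_{i\ne j}w_i^2}{2J-1}.$$
The limit has a unique minimizer subject to $\sum_iw_i=1$. It lies in the simplex and has $w_j=1/\{1+(J-1)s\}$.

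Since $T_1=o(T_0)$, all posttreatment periods eventually lie in the same episode. Hence $L_{T_1}(\widehat{\mathbf w})\to\{1+(J-1)s\}^{-2}$. If instead $U$ is interior to a calm spell, then $L_{T_1}(\widehat{\mathbf w})\to0$. By bounded convergence,
$$\mathbb EL_{T_1}(\widehat{\mathbf w})\to\frac12\int_0^1\frac{ds}{\{1+(J-1)s\}^2}=\frac1{2J}=J\xi .$$

With an intercept, the concentrated objective is $L_{T_0}(\mathbf w)-(\bar{\mathbf e}^\top\mathbf w)^2$, and the intercept is $\bar{\mathbf e}^\top\widehat{\mathbf w}$. Both corrections are bounded and tend to zero in probability, so the limit is the same. ∎
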